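\documentclass[a4paper,11pt]{article}

\usepackage{amsmath, amssymb, amsthm, float}
\usepackage[margin=2.7cm]{geometry}
\floatstyle{plain}
\newfloat{algorithm}{thp}{alg}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\la{\lambda}
\newcommand\eps{\varepsilon}
\newcommand\ip[2]{\langle #1 , #2 \rangle}
\newcommand\norm[1]{\|#1\|}
\newcommand\R{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\xs{x^\star}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Rg}{Rg}

\begin{document}

\title{On minimax optimal Levenberg-Marquardt type methods under the
tangential cone condition alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
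We study nonlinear ill-posed equations that satisfy only a tangential cone
condition, with any constant $\eta<1$ and with any bounded family of linear
operators in place of the derivative. We prove that, for data with white noise,
such an equation can be solved at the minimax rate of its linearization at the
solution. The rate is attained by a Levenberg-Marquardt (LM) type method that
uses $O(\log^2(1/\eps))$ linearizations at noise level $\eps$. It adapts,
without logarithmic loss, to the source condition and to the degree of
ill-posedness. A matching lower bound holds for each individual operator.
The usual LM iteration, with or without inertia, can break down in its second
step on the same problems. We also settle a conjecture of Leit\~ao, Lorenz,
Rabelo and Winkler on the inertial LM method with generalized derivatives and
deterministic noise: it is false in general, while the regularization property
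does hold for compact operators.
\end{abstract}

\section{Introduction} \label{sec:intro}

Let $X$ and $Y$ be separable real Hilbert spaces. We wish to recover $x\in X$
from the equation
\begin{equation} \label{eq:ip}
F(x) \ = \ y ,
\end{equation}
where $F$ is nonlinear and ill-posed. In the deterministic noise model one is
given $y^\delta\in Y$ with $\norm{y^\delta-y}\le\delta$. This model ignores the
cancellation among independent measurement errors. Such errors are described by
\begin{equation} \label{eq:white}
Z \ = \ y^\delta + \eps\,\xi ,
\end{equation}
where $\eps>0$ is known and $\xi$ is Gaussian white noise. That is, for $f\in Y$
one observes $\ip{Z}{f}=\ip{y^\delta}{f}+\eps\,\xi(f)$, the variables $\xi(f)$
being centered and jointly Gaussian with $\EE\,\xi(f)\xi(f')=\ip{f}{f'}$. If
$\dim Y=\infty$ then $Z$ is not an element of $Y$, and neither the norm of the
residual nor the discrepancy principle is available.

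\subsection{State of the art}

\paragraph{The tangential cone condition}
Iterative methods for \eqref{eq:ip} with deterministic noise are usually
analyzed under the tangential cone condition of Hanke, Neubauer and Scherzer
\cite{HNS95}, or under a variant of it; see \cite{Han97} for the
Levenberg-Marquardt (LM) method and \cite{KNS08} for an overview. The classical
results on convergence rates add further hypotheses on $F'$, such as Lipschitz
continuity or a factorization $F'(x)=R_xF'(\xs)$.

Scherzer \cite{Sch95} observed that the derivative in the cone condition may be
replaced by other linear operators $A(x)$. Clason and Nhu \cite{CN19a,CN19b}
allow $A(\cdot)$ to be discontinuous. They assume, among other things, that all
adjoints $A(x)^*$ map into one compactly embedded subspace of $X$. Leit\~ao,
Lorenz, Rabelo and Winkler \cite{LLRW24} prove convergence, stability and
semi-convergence of an inertial LM method (inLM) for continuously differentiable
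$F$ and any cone constant $\eta<1$. Motivated by a nonsmooth neural network, they
conjecture in \cite[Remark~3.1]{LLRW24} that these results extend to every
uniformly bounded family $A(x)$ satisfying the cone condition. They also report
that, in their PDE experiment, the discrepancy principle stops too early even
with $\tau=1$. This is what one expects of noise of the type \eqref{eq:white}.

\paragraph{Nonlinear problems with random noise}
For a linear operator $T$ with singular values of order $i^{-a}$, and solutions
in a ball of $\Rg\,(T^*T)^{\nu/2}$, the minimax error under white noise is of
order
\begin{equation} \label{eq:rate}
R_\eps \ := \ \eps^{\,2a\nu/(2a\nu+2a+1)} ;
\end{equation}
see \cite{Cav08}. The work closest to ours is that of Bauer, Hohage and Munk
\cite{BHM09}. They obtain the rates of the linearized problem for the
iteratively regularized Gauss-Newton method, with a logarithmic loss when the
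smoothness is unknown. They use hypotheses on $F'$ of the Lipschitz or
factorization kind. Hohage and Werner \cite{HW13} analyze Newton type methods
under cone conditions with small constants, together with a bound for the noise
that is uniform over all linearizations. Rates for global minimizers of
nonconvex Tikhonov functionals are proved in \cite{NGW20,WSH20} under smoothing
and stability estimates in fixed scales of function spaces. To our knowledge,
the rate \eqref{eq:rate} has not been obtained under the cone condition alone,
even for small $\eta$.

\subsection{Contribution}

Throughout we work in the framework of the conjecture in \cite{LLRW24}. We
assume no differentiability of $F$, no continuity of $A(\cdot)$, and no
smallness of $\eta<1$ or of the source element. Let $T:=A(\xs)$ be the
linearization at the unknown solution $\xs$.

\begin{enumerate}
\item The main result is that an LM type method attains the rate \eqref{eq:rate}
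for all $a>0$ and $0<\nu\le1$, without knowing $a$, $\nu$ or $T$
(Theorem~\ref{th:main}). For each such $F$, no estimator is better near $\xs$
(Theorem~\ref{th:lower}). The range of $\nu$ cannot be enlarged in this
framework (Remark~\ref{rem:sat}).

\item For convex constraints, the same iteration attains the standard error
bound of constrained least squares for the \emph{linear} operator $T$, up to a
term proportional to $\eps$ (Theorem~\ref{th:convex}). In a Hilbert scale this
gives the optimal rate for every order of smoothness.

\item The inLM method itself can fail under white noise, already in its second
step and for a continuously differentiable $F$ (Proposition~\ref{prop:white}).

\item For deterministic noise the conjecture of \cite{LLRW24} is false
(Proposition~\ref{prop:counter}). If $F$ is compact, however, the inLM method
does regularize (Theorem~\ref{th:conv}).
\end{enumerate}

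Both failures occur because $A(x)$, evaluated at a noisy iterate, can depend
wildly on the noise. The positive results rest on an elementary consequence of
the cone condition: two linearizations are comparable, up to a multiple of the
identity of the size of the residual (Lemma~\ref{lemma:comp}). An LM parameter
proportional to the squared residual absorbs this term. The residual can then be
halved in a number of steps that depends only on $\eta$. With so few steps, each
of them can be given independent data at the cost of a constant factor.

Several devices are borrowed. Splitting a white noise observation into
independent copies is described in \cite{Nem00}. Fresh samples in each step are
common in nonconvex estimation \cite{JNS13}, and restarts with averaging are
common in stochastic approximation \cite{JN14}. Our parameter choice is
Lepskii's principle \cite{Lep90}, in the form given in \cite{GN97}.

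\subsection{Outline}
Section~\ref{sec:inLM} contains the assumptions, the comparison lemma and the
results on the inLM method. In Section~\ref{sec:staged} we define the new method
and prove the upper and lower bounds; that section uses only
Lemmas~\ref{lemma:comp} and~\ref{lemma:angle} from the preceding one.
Section~\ref{sec:appl} applies the results to the two model problems of
\cite{LLRW24}, and Section~\ref{sec:concl} concludes.

\section{The inertial Levenberg-Marquardt method} \label{sec:inLM}

We write $B_\rho(x)$ for closed balls. The following assumptions are in force in
the whole paper.

\begin{itemize}
\item[(A1)] $F$ maps $B_\rho(x_0)$ to $Y$. For each $x\in B_\rho(x_0)$ an
operator $A(x)\in\mathcal L(X,Y)$ with $\norm{A(x)}\le C$ is given, where $C>0$.
The maps $x\mapsto A(x)h$ are Borel measurable.

\item[(A2)] There is $\eta\in[0,1)$ such that, for all $x,x'\in B_\rho(x_0)$,
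$$\norm{F(x')-F(x)-A(x)(x'-x)}\ \le\ \eta\,\norm{F(x')-F(x)} .$$

\item[(A3)] There is $\xs\in B_{\rho/2}(x_0)$ with $F(\xs)=y$.
\end{itemize}

Measurability serves only to make the iterates of Section~\ref{sec:staged}
random variables. We put $T:=A(\xs)$ and $\kappa:=(1+\eta)/(1-\eta)$. From (A2),
\begin{equation} \label{eq:two}
(1-\eta)\norm{F(x')-F(x)}\ \le\ \norm{A(x)(x'-x)}\ \le\ (1+\eta)\norm{F(x')-F(x)} .
\end{equation}
In particular $F$ is Lipschitz continuous with constant $\kappa C$.

\subsection{Description of method and preliminary results}

\begin{lemma}[Comparison] \label{lemma:comp}
Let $x\in B_\rho(x_0)$ and $B_r(x')\subset B_\rho(x_0)$, with $r>0$. Then
$$
\norm{A(x')h}\ \le\ \kappa\,\Big(\norm{A(x)h}+\frac2r\,\norm{F(x')-F(x)}\,\norm h\Big),
\quad h\in X .
$$
For $x,x'\in B_{\rho/2}(x_0)$ this holds with $r=\rho/2$, also with the two
points interchanged.
\end{lemma}
\begin{proof}
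By homogeneity let $\norm h=r$. Put $z:=x'+h$ and $d:=\norm{F(x')-F(x)}$. Using
\eqref{eq:two} twice at the point $x$, we get
$$
(1-\eta)\norm{F(z)-F(x)}\ \le\ \norm{A(x)(h+x'-x)}\ \le\ \norm{A(x)h}+(1+\eta)d .
$$
Hence $(1-\eta)\norm{F(z)-F(x')}\le\norm{A(x)h}+2d$. Now use \eqref{eq:two} at
the point $x'$.
\end{proof}

\begin{lemma} \label{lemma:angle}
For $x,\bar x\in B_\rho(x_0)$ it holds
$$
2\,\ip{F(x)-y^\delta}{A(x)(x-\bar x)}\ \ge\
(1-\eta^2)\norm{F(x)-y^\delta}^2-\norm{F(\bar x)-y^\delta}^2 .
$$
\end{lemma}
\begin{proof}
Put $r:=F(x)-y^\delta$ and $f:=F(x)-F(\bar x)$. By (A2) the left side is at least
$2\ip rf-2\eta\norm r\norm f
=(1-\eta^2)\norm r^2-\norm{r-f}^2+(\norm f-\eta\norm r)^2$.
\end{proof}

The inLM method starts from $x_{-1}=x_0$ and reads
\begin{equation} \label{eq:inLM}
w_k := x_k+\alpha_k(x_k-x_{k-1}),\qquad
x_{k+1} := w_k-(A_k^*A_k+\la_kI)^{-1}A_k^*\,r_k ,
\end{equation}
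where $A_k:=A(w_k)$ and $r_k:=F(w_k)-y^\delta$. It returns $w_{k^*}$, where $k^*$
is the first index with $\norm{r_k}\le\tau\delta$. For deterministic noise we
assume:

\begin{itemize}
\item[(A4)] There is $q\in(\eta,1)$ with
$\la_{\min}:=qC^2/(1-q)<\la_k\le\la_{\max}$ and $\tau>(1+\eta)/(q-\eta)$.
Moreover $\alpha_k\in[0,1]$ and $\norm{w_k-x_k}\le\theta_k$, where the $\theta_k$
do not depend on the data and $\rho':=2\norm{\xs-x_0}+\sum_k\theta_k<\rho$.
\end{itemize}

The parameter choices of \cite{LLRW24} satisfy these conditions, apart from the
last inequality. We use it to keep the iterates away from the boundary of the
ball. The next estimate is that of \cite[Proposition~2.11]{LLRW24}.

\begin{lemma} \label{lemma:gain}
Let (A4) hold. Then $w_k\in B_{\rho'}(x_0)$ for $k\le k^*$, and
$\sum_{k<k^*}\norm{r_k}^2\le c_1$ with $c_1$ independent of the data. If
$\bar x\in B_\rho(x_0)$ and $\norm{F(\bar x)-y^\delta}\le\delta$, then
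\begin{equation} \label{eq:fejer}
\norm{w_{k+1}-\bar x}\ \le\ \norm{w_k-\bar x}+\theta_{k+1},\quad k<k^* .
\end{equation}
\end{lemma}
\begin{proof}
Let $k<k^*$ and $w_k\in B_\rho(x_0)$. Put
$\hat r_k:=r_k+A_k(x_{k+1}-w_k)=\la_k(A_kA_k^*+\la_kI)^{-1}r_k$. Then
\begin{equation} \label{eq:step}
w_k-x_{k+1}=\la_k^{-1}A_k^*\hat r_k,\qquad
q\norm{r_k}\le\norm{\hat r_k}\le\norm{r_k} .
\end{equation}
By (A2), $\norm{r_k-A_k(w_k-\bar x)}\le\eta\norm{r_k}+(1+\eta)\delta$. Therefore
$$
\norm{w_k-\bar x}^2-\norm{x_{k+1}-\bar x}^2\ \ge\
2\la_k^{-1}\ip{\hat r_k}{\hat r_k-r_k+A_k(w_k-\bar x)}\ \ge\ c_0\norm{r_k}^2 ,
$$
where $c_0:=2q\,(q-\eta-(1+\eta)/\tau)/\la_{\max}>0$. This gives
\eqref{eq:fejer}. Taking $\bar x=\xs$, we obtain the first assertion by
induction and the second by summation.
\end{proof}

\subsection{A strong convergence result}

For compact $F$, the compactness of the adjoints that is assumed in
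\cite{CN19a,CN19b} follows from the cone condition. This is Step~2 of the next
proof. Step~1 adapts the argument of \cite{HNS95}, and the passage to limits of
noisy iterations follows \cite{CN19a}.

\begin{theorem}[Convergence and semi-convergence] \label{th:conv}
Let (A1)--(A4) hold.

\noindent a) For exact data, the iteration \eqref{eq:inLM} stops at a solution of
\eqref{eq:ip} or converges strongly to one.

\noindent b) Let $F(B_\rho(x_0))$ be relatively compact and $0<\delta_j\to0$.
Then the sequence of outputs $(w^{\delta_j}_{k^*})_j$ is relatively compact, and
all its accumulation points solve \eqref{eq:ip}. If the solution is unique in
$B_\rho(x_0)$, the sequence converges strongly to $\xs$.
\end{theorem}
\begin{proof}
Set $w_k:=w_{k^*}$ for $k>k^*$, and $\varrho_k:=\norm{F(w_k)-y}$. Writing
$w_l-\xs=(w_l-w_k)+(w_k-\xs)$, we get from \eqref{eq:step} and \eqref{eq:two}
\begin{equation} \label{eq:cross}
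|\ip{w_{k+1}-w_k}{w_l-\xs}|\ \le\
2\la_{\min}^{-1}(\varrho_k+\delta)(2\varrho_k+\varrho_l)+\rho\,\theta_{k+1},
\quad k,l\ge0 .
\end{equation}

\noindent\textbf{Step 1.} Let $(w_k)$ be either the sequence for exact data or a
termwise strong limit of sequences with $\delta_j\to0$. By
Lemma~\ref{lemma:gain}, $\sum_k\varrho_k^2<\infty$ and $\norm{w_k-\xs}$
converges. Moreover \eqref{eq:cross} holds with $\delta=0$. Given $n<n'$, let $l$
minimize $\varrho_k$ over $n\le k\le n'$. For $i\in\{n,n'\}$,
$$
\norm{w_i-w_l}^2=\norm{w_i-\xs}^2-\norm{w_l-\xs}^2-2\ip{w_i-w_l}{w_l-\xs} .
$$
The inner product is bounded in modulus by
$\sum_{k\ge n}(6\la_{\min}^{-1}\varrho_k^2+\rho\,\theta_{k+1})$. Thus $(w_k)$ is
a Cauchy sequence, and its limit is a solution. This proves a).
\smallskip

\noindent\textbf{Step 2.} Under the hypothesis of b), we claim that
$\mathcal C:=\{A(x)^*f : x\in B_{\rho'}(x_0),\ \norm f\le1\}$ is relatively
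compact. Put $r:=\rho-\rho'$. Let $x\in B_{\rho'}(x_0)$, $0<s\le r$ and
$\norm h,\norm{h'}\le1$. We compare $A(x)$ with $A(x+sh)$ by
Lemma~\ref{lemma:comp}, and use \eqref{eq:two}, to obtain
$$
\norm{A(x)(h'-h)}\ \le\ \frac{2\kappa}{s}\,\norm{F(x+sh')-F(x+sh)}
+\frac{4\kappa^2C}{r}\,s .
$$
If the image of the unit ball under $A(x)$ contained an infinite uniformly
separated set, then, taking $s$ small, so would $F(B_\rho(x_0))$. Hence $A(x)$ is
compact.

Given $\beta>0$, choose finitely many $z_i\in B_{\rho'}(x_0)$ whose images form a
$\beta$-net of $F(B_{\rho'}(x_0))$. Choose an orthogonal projection $P$ of finite
rank with $\norm{A(z_i)(I-P)}\le\beta$ for all $i$. Lemma~\ref{lemma:comp} gives
$\norm{(I-P)A(x)^*}\le\kappa(1+2/r)\beta$ on $B_{\rho'}(x_0)$. So $\mathcal C$ is
totally bounded.
\smallskip

\noindent\textbf{Step 3.} By Step~2, \eqref{eq:step} and induction on $k$, each
sequence $(w_k^{\delta_j})_j$ is relatively compact. From any subsequence of
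$(\delta_j)$ we extract a diagonal subsequence along which
$w_k^{\delta_j}\to w_k$ for all $k$. By Step~1, $w_k\to\bar x$ with
$F(\bar x)=y$. For every $n$, \eqref{eq:fejer} yields
$$
\limsup_j\,\norm{w_{k^*}^{\delta_j}-\bar x}\ \le\
\norm{w_n-\bar x}+\sum_{k>n}\theta_k .
$$
Letting $n\to\infty$ completes the proof.
\end{proof}

\subsection{Two counterexamples}

Compactness cannot be dropped from Theorem~\ref{th:conv}\,b). The choice
$\alpha_k=0$ below is admissible in \cite{LLRW24}, so the example disproves the
conjectured extension of the semi-convergence theorem of that paper.

\begin{propo} \label{prop:counter}
For every $\eta\in(0,1)$ there are $F$ and $A$ satisfying (A1)--(A3), with a
unique solution $\xs$, and data with $\delta_j\to0$, such that the following
holds. For $\alpha_k=0$, and any $\tau$ and constant $\la_k=\la$ allowed by (A4),
$\ \lim_j\norm{w_{k^*}^{\delta_j}-\xs}>0$.
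\end{propo}
\begin{proof}
Let $X=\R\times\ell^2$, $Y=\R\times\ell^2\times\ell^2$, $\beta=\eta/8$ and
$$
F(s,z):=(s,\ \beta sz,\ Gz),\qquad Ge_j:=e_j/j .
$$
Take $x_0=(1,0)$, $\rho=3$ and $y=0$. The only solution is $\xs=0$. Let $A=F'$,
except at the points $p_j:=(s_j,0)$ with $s_j:=(\la+1/j)/(1+\la)$, $j\ge2$, where
$$
A(p_j)(h,g):=F'(p_j)(h,g)+(\beta^2s_j\ip g{e_j},\,0,\,0).
$$
The points $p_j$ depend on $\la$; this dependence is removed at the end of the
proof. For an increment $(h,g)$ within the ball, let $\Delta F$ be the increment
of $F$. The Taylor remainder is $(0,\beta hg,0)$, of norm at most
$6\beta\norm{\Delta F}$. The added term has norm at most
$\beta\norm{F'(p_j)(h,g)}\le2\beta\norm{\Delta F}$. Thus (A2) holds.

Take $y^{\delta_j}=(1/j,0,0)$ and $\delta_j=2/j$. The first step leads to $p_j$.
As long as no other exceptional point is visited, the iterates have the form
$(s,\zeta e_j)$. The recursion for $(s,\zeta)$ depends continuously on $1/j$.
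Its limit is the LM iteration for $(s,\beta s\zeta)=(0,0)$, with the matrices
$$
\begin{pmatrix}1&\beta^2s\\0&\beta s\end{pmatrix}\ \text{in the second step},
\qquad
\begin{pmatrix}1&0\\ \beta\zeta&\beta s\end{pmatrix}\ \text{in all other steps}.
$$
Calling this matrix $A$, the residual always equals $A\,(s,0)^\top$. With
$M:=A^\top A+\la I$ the limit recursion is therefore
$$
s^+=\la s\,M_{22}/\det M,\qquad \zeta^+=\zeta-\la s\,M_{12}/\det M .
$$
So $s$ stays positive. In the second step $\zeta=0$ and $M_{12}=\beta^2s$, whence
$\zeta^+\ne0$. Afterwards $M_{12}=\beta^2s\zeta$, $M_{22}=\la+\beta^2s^2$ and
$\det M=(1+\la)M_{22}+\la\beta^2\zeta^2$. This gives
$$
s^+\le\frac{\la}{1+\la}\,s,\qquad
\zeta^+=(1-\mu)\zeta\quad\text{with}\quad
0\le\mu\le\min\Big\{\beta^2s^2,\frac{\la}{1+\la}\Big\}.
$$
Hence the limit iterates converge to $(0,\zeta_\infty)$ with $\zeta_\infty\ne0$.

For fixed $k$ and large $j$, it follows by induction that the noisy iteration
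neither stops nor meets another exceptional point up to step $k$. Its coordinates
at step $k$ tend to those of the limit recursion. By \eqref{eq:fejer},
$|\zeta_\infty|\le1$. So $\bar x_j:=(0,\zeta_\infty e_j)$ lies in $B_\rho(x_0)$
and $\norm{F(\bar x_j)-y^{\delta_j}}\le\delta_j$. We apply \eqref{eq:fejer} with
$\bar x_j$ from step $k$ onwards, and let $j\to\infty$ and then $k\to\infty$.
This gives $\norm{w_{k^*}^{\delta_j}-\bar x_j}\to0$, so the error tends to
$|\zeta_\infty|$.

Finally, we obtain one example that serves all $\la$. Add a coordinate $b$ to $X$
and to $Y$, with initial guess and exact datum $0$, and let $F$ and $A$ act on it
as the identity. Give it the noisy datum $1/j$. The first step then leads to
$(s,z,b)=(s_j,0,\frac1{j(1+\la)})$. This point determines both $\la$ and $j$,
since $(1-s)/b=j-1$. Make the above modification of $A$ at all these points. The
coordinate $b$ decouples and stays in $[0,1/j]$, and
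$\norm{F(\bar x_j)-y^{\delta_j}}\le\sqrt3/j\le\delta_j$. The rest of the argument
is unchanged.
\end{proof}

Under white noise, compactness and differentiability do not help. To give a
meaning to \eqref{eq:inLM}, we truncate the noise to finitely many coordinates
and then refine the truncation.

\begin{propo} \label{prop:white}
For every $\eta\in(0,1)$ there is a compact, continuously differentiable $F$ that
satisfies (A1)--(A3) with $A=F'$, and there are orthogonal projections
$P_N\uparrow I$ of finite rank, with the following property. For all
$\eps,\la_0,\la_1>0$ and $\alpha_1\ge0$, the iterate $x_2^N$ computed by
\eqref{eq:inLM} from the data $y+\eps P_N\xi$ satisfies
$\sup_N\norm{x_2^N}=\infty$ almost surely.
\end{propo}
\begin{proof}
Let $X=Y=\R\oplus\bigoplus_{i\ge1}\R^{16^i}$, and let $P_N$ keep the first
coordinate and the first $N$ blocks. Put $b_i:=16^{-i}$,
$G(s,z):=(s,(b_iz_i)_i)$ and $\psi(z):=z/(1+|z|^2)^{1/2}$. Define
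$$
F(s,z):=G(s,z)+\beta\,\Big(0,\
\big(2^{-i}\,b_i^2\,\sin(s/b_i^2)\,\psi(z_i/b_i)\big)_i\Big).
$$
Since $|\psi|\le1$ and $\norm{\psi'}\le1$, the derivative of the $i$-th block of
the perturbation in a direction $h$ has norm at most
$2^{1-i}\beta\norm{Gh}$. So $F$ is continuously differentiable and
$\norm{F'(x)h-Gh}\le2\beta\norm{Gh}$. This gives (A2) with the constant
$4\beta/(1-2\beta)$, which is at most $\eta$ for small $\beta>0$. Clearly $F$ is
compact. Take $x_0=0$, $\xs=y=(1,0)$ and $\rho=3$.

We have $F(0)=0$ and $F'(0)=G$. Hence
$w_1=(1+\alpha_1)(G^2+\la_0I)^{-1}G(y+\eps P_N\xi)$. This is almost surely bounded
in $N$, because $G$ is a Hilbert-Schmidt operator. Its first coordinate $s$ does
not depend on $N$. For $i\le N$ its blocks satisfy $z_i/b_i=c_i\xi_i$, where
$c_i:=(1+\alpha_1)\eps/(b_i^2+\la_0)$. The first coordinate of
$F'(w_1)^*P_N\xi$ is thus
\begin{equation} \label{eq:series}
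\xi_0+\beta\sum_{i\le N}2^{-i}\cos(256^is)\,\ip{\psi(c_i\xi_i)}{\xi_i}.
\end{equation}
Almost surely $4^{-i}\ip{\psi(c_i\xi_i)}{\xi_i}\to1$. Moreover $\cos(256^is)$ does
not tend to zero for any $s$, since $\cos(256\,\phi)\to1$ as $\cos\phi\to0$. So
the terms in \eqref{eq:series} are unbounded, and so are the partial sums. The
claim follows from $\norm{x_2-w_1}\ge\norm{A_1^*r_1}/(C^2+\la_1)$.
\end{proof}

\section{The staged Levenberg-Marquardt method} \label{sec:staged}

From now on the data are given by \eqref{eq:white}. For a bounded
finite-dimensional subset $M$ of a Hilbert space, let
$W(M):=\EE\sup_{f\in M}\xi(f)$ be its Gaussian width, where $\xi$ is white noise
on that space. It is translation invariant, and $W(M)\le R\sqrt n$ if $M$ lies in
an $n$-dimensional ball of radius $R$. We use two standard facts; see
\cite{BLM13,Ver18}.

\begin{itemize}
\item[(G1)] \emph{Concentration.} If $M\subset B_R(0)$ and $x\ge0$, then
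$\PP\big(\sup_M\xi>W(M)+Rx\big)\le e^{-x^2/2}$.
\item[(G2)] \emph{Sudakov-Fernique inequality.} If $S$, $S'$ are linear and
$\norm{Sh}\le\norm{S'h}$ for all $h$, then $W(SM)\le W(S'M)$.
\end{itemize}

\subsection{Description of method}

A single observation can be divided into independent parts.

\begin{lemma} \label{lemma:split}
Let $\pi_1,\dots,\pi_N>0$ with $\sum_i\pi_i\le1$. From $Z$ and simulated noise
one can form $Z_i=y^\delta+\eps\,\pi_i^{-1/2}\xi_i$, $i=1,\dots,N$, with
independent white noises $\xi_i$.
\end{lemma}
\begin{proof}
After adding one weight if necessary, $\sum_i\pi_i=1$. Let $\zeta_i$ be white
noises, independent of each other and of $Z$. Put
$Z_i:=Z+\eps\big(\pi_i^{-1/2}\zeta_i-\sum_l\pi_l^{1/2}\zeta_l\big)$. These
processes are jointly Gaussian with mean $y^\delta$. The covariance of $Z_i$ and
$Z_l$ is $\eps^2\pi_i^{-1}I$ for $i=l$, and zero otherwise.
\end{proof}

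We fix the following constants. They depend only on $\eta$ and are not optimized.
\begin{gather*}
L:=45\kappa^2,\qquad \gamma:=\frac{1-\eta^2}{2L^2},\qquad
m:=\Big\lceil\frac{1024\,\kappa^2}{\gamma(1-\eta^2)}\Big\rceil,\\
\vartheta:=\frac1{2(m+1)},\qquad
K:=\frac{2L\sqrt{m+1}\,(L+m+1)}{\vartheta} .
\end{gather*}
The method is stated in Algorithm~\ref{alg:staged}. Its stages are numbered
downwards, and stage $j$ is designed to reduce the residual from $t_j$ to
$t_{j-1}=t_j/2$.

\begin{algorithm}[h!]
\begin{center}
\fbox{\parbox{14cm}{
$[0]$ choose a target $t_*>0$; \ put $t_j:=2^jKt_*$ and $\la_j:=t_j^2/\rho^2$;

\qquad let $J\ge1$ be minimal with $t_J\ge\kappa C\rho+t_*$; \ $u_J:=x_0$;
\medskip

$[1]$ split $Z$ into $Z_{jk}=y^\delta+\eps_j\,\xi_{jk}$, \ $1\le j\le J$,
$0\le k\le m$,

\qquad with the weights $2^{-j}/(m+1)$, so that $\eps_j=\eps\,2^{j/2}\sqrt{m+1}$;
\medskip

$[2]$ \textbf{for} $j=J,\dots,1$ \textbf{do}
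\smallskip

\qquad $[2.1]$ choose a finite-dimensional closed convex set
$\emptyset\ne D_j\subset B_{\rho/2}(x_0)$,

\qquad\qquad which may depend on $u_j$; \ $v_0:=u_j$;
\smallskip

\qquad $[2.2]$ for $k=0,\dots,m$ compute
\begin{multline*}
v_{k+1}:=\argmin_{x\in D_j}\Big\{2\gamma\,\ip{F(v_k)-Z_{jk}}{A(v_k)(x-v_k)}\\
+\norm{A(u_j)(x-v_k)}^2+\la_j\norm{x-v_k}^2\Big\};
\end{multline*}

\qquad $[2.3]$ $u_{j-1}:=(v_1+\dots+v_m)/m$;
\smallskip

\quad\ \ \textbf{end for}; \ return $u_0$.
}}
\end{center}\vskip-0.4cm
\caption{Staged Levenberg-Marquardt method.} \label{alg:staged}
\end{algorithm}

\begin{remark}[Comments on Algorithm~\ref{alg:staged}]
Step~[2.2] minimizes a strictly convex quadratic function. For $k=0$ and
$\gamma=1$, and without the constraint, it is the LM step. For $k>0$ the gradient
is updated while the quadratic part stays frozen. The data $Z_{jk}$ are evaluated
only on a finite-dimensional space that is independent of $\xi_{jk}$, so the step
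is well defined. The number of steps is $(m+1)J=O(\log(1/t_*))$.
\end{remark}

In stage $j$ we use the norm $|h|_j:=(\norm{A(u_j)h}^2+\la_j\norm h^2)^{1/2}$.
Given a point $\bar x_j\in D_j$, we put
$H_j:=\{h\in D_j-\bar x_j : |h|_j\le t_j\}$. We call step $(j,k)$ \emph{good} if
$$
\eps_j\,\sup_{h\in H_j}\xi_{jk}(A(v_k)h)\ \le\ \vartheta\,t_j^2 .
$$

\begin{propo} \label{prop:stage}
Assume that $\norm{F(u_j)-y^\delta}\le t_j$ and
$\norm{F(\bar x_j)-y^\delta}\le\vartheta t_j$.

\noindent a) If $0\le k\le m$ and the steps $(j,l)$, $l<k$, are good, then
$\norm{A(v_k)h}\le L|h|_j$ for all $h\in X$.

\noindent b) If all steps of stage $j$ are good, then
$\norm{F(u_{j-1})-y^\delta}\le t_j/2$.
\end{propo}
\begin{proof}
We drop the index $j$ and write $e_k:=v_k-\bar x$, $r_k:=F(v_k)-y^\delta$ and
$A_k:=A(v_k)$. By \eqref{eq:two}, $\norm{A(u)e_0}\le4t$. Also
$\norm{e_0}\le\rho$, so $|e_0|^2\le17t^2$.

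Suppose that $|e_k|\le6t$. Then $|v_k-u|\le11t$, and \eqref{eq:two} gives
$\norm{F(v_k)-F(u)}\le11\kappa t$. By Lemma~\ref{lemma:comp},
\begin{equation} \label{eq:L}
\norm{A_kh}\ \le\ \kappa\big(\norm{A(u)h}+44\kappa\,t\norm h/\rho\big)\ \le\ L|h| .
\end{equation}
The optimality condition in Step~[2.2], tested with $\bar x$, reads
$$
|e_{k+1}|^2\ \le\ |e_k|^2-|v_{k+1}-v_k|^2-2\gamma\ip{r_k}{A_ke_{k+1}}
+2\gamma\,\eps_j\,\xi_{jk}(A_ke_{k+1}).
$$
We split $e_{k+1}=e_k+(v_{k+1}-v_k)$. Lemma~\ref{lemma:angle} and \eqref{eq:L}
give
$$
-2\gamma\ip{r_k}{A_ke_{k+1}}\ \le\ -\gamma(1-\eta^2)\norm{r_k}^2
+\gamma\vartheta^2t^2+\gamma^2L^2\norm{r_k}^2+|v_{k+1}-v_k|^2 .
$$
Since $D-\bar x$ is convex and contains $0$, the vector
$t\,e_{k+1}/\max\{t,|e_{k+1}|\}$ belongs to $H$. If step $k$ is good, we conclude
from $\gamma,\vartheta\le1$ and the definition of $\gamma$ that
$$
|e_{k+1}|^2+\tfrac12\gamma(1-\eta^2)\norm{r_k}^2\ \le\
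|e_k|^2+\vartheta t^2+2\vartheta\,t\max\{t,|e_{k+1}|\} .
$$
As $|e_k|\le6t$, this forces $|e_{k+1}|\le8t$. Consequently
\begin{equation} \label{eq:descent}
|e_{k+1}|^2+\tfrac12\gamma(1-\eta^2)\norm{r_k}^2\ \le\ |e_k|^2+17\,\vartheta t^2 .
\end{equation}
Now $17+17\vartheta(m+1)<32$. By induction, $|e_k|\le6t$ holds as long as the
preceding steps are good, and a) follows from \eqref{eq:L}.

If all steps are good, summing \eqref{eq:descent} yields
$$
\frac1m\sum_{k=1}^m\norm{r_k}^2\ \le\ \frac{64\,t^2}{\gamma(1-\eta^2)m}
\ \le\ \frac{t^2}{16\kappa^2}.
$$
We use \eqref{eq:two} at the point $\bar x$, and the linearity of $A(\bar x)$, to
pass to the average:
$$
\norm{F(u_{j-1})-F(\bar x)}\ \le\ \frac\kappa m\sum_{k=1}^m\norm{F(v_k)-F(\bar x)}
\ \le\ \frac t4+\kappa\vartheta t .
$$
Since $\vartheta\le1/(8\kappa)$, assertion b) follows.
\end{proof}

\subsection{A transfer result for convex constraints}

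The noise level $\eps_j$ grows like $2^{j/2}$, while $t_j$ grows like $2^j$. For
this reason the splitting of the data costs only a constant factor.

\begin{propo} \label{prop:prob}
Let $t_*\ge\max\{\eps,\delta\}$. Assume that, whenever
$\norm{F(u_j)-y^\delta}\le t_j$, there is $\bar x_j\in D_j$, depending measurably
on $u_j$, such that

\noindent i) \ $\norm{F(\bar x_j)-y^\delta}\le\vartheta t_j$;

\noindent ii) \ $\eps\,W(SH_j)\le2L\,t_jt_*$ for every linear $S:X\to Y$ with
$\norm{Sh}\le|h|_j$ for all $h$.

\noindent Then $\norm{F(u_0)-y}\le(K+1)\,t_*$ with probability at least
$1-\exp(-t_*^2/\eps^2)$.
\end{propo}
\begin{proof}
The choice of $J$ gives $\norm{F(u_J)-y^\delta}\le t_J$. If all steps are good,
Proposition~\ref{prop:stage} gives $\norm{F(u_0)-y^\delta}\le Kt_*$, and the
asserted bound follows.

We estimate the probability that $(j,k)$ is the first step that is not good.
Condition on the data used before this step, and assume that all earlier steps
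were good. Then $H_j$ and $A(v_k)$ are fixed, and $\xi_{jk}$ is still white noise.
By Proposition~\ref{prop:stage}\,a), hypothesis ii) applies to $S=A(v_k)/L$. So
$M:=A(v_k)H_j$ lies in $B_{Lt_j}(0)$ and $W(M)\le2L^2t_jt_*/\eps$. By the
definition of $K$,
$$
\frac{\vartheta t_j^2}{\eps_j}
=Lt_j\,\frac{t_*}\eps\,2^{j/2}\,\big(2L+2(m+1)\big)
\ \ge\ W(M)+Lt_j\cdot2(m+1)\,2^{j/2}\,\frac{t_*}\eps .
$$
By (G1), the probability in question is at most
$\exp\big(-2^{j+1}(m+1)^2t_*^2/\eps^2\big)$. As $t_*\ge\eps$, the sum of these
bounds over $j\ge1$ and $0\le k\le m$ is at most $\exp(-t_*^2/\eps^2)$.
\end{proof}

\begin{theorem}[Convex constraints] \label{th:convex}
Let (A1)--(A3) hold, let $D\subset B_{\rho/2}(x_0)$ be closed, convex and
finite-dimensional, and let $\bar x\in D$. Assume that
\begin{gather}
t_*\ \ge\ \max\big\{\eps,\ \ \eps\,W(D)/\rho,\ \ \delta+\norm{F(\bar x)-y}\big\},
\label{eq:t1}\\
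\eps\,W\big(T(D-\bar x)\cap B_{t_*}(0)\big)\ \le\ t_*^2 . \label{eq:t2}
\end{gather}
Then Algorithm~\ref{alg:staged} with $D_j=D$ satisfies, with probability at least
$1-\exp(-t_*^2/\eps^2)$,
$$
\tfrac12\norm{T(u_0-\xs)}\ \le\ \norm{F(u_0)-y}\ \le\ (K+1)\,t_* .
$$
\end{theorem}
\begin{proof}
We verify the hypotheses of Proposition~\ref{prop:prob} with $\bar x_j=\bar x$.
The first holds since $t_*\le\vartheta t_j$. If $\norm{F(u_j)-y^\delta}\le t_j$,
then $\norm{F(u_j)-F(\xs)}\le2t_j$. Lemma~\ref{lemma:comp}, used in both
directions, gives
$$
\norm{Th}\le9\kappa\,|h|_j\qquad\text{and}\qquad
|h|_j\le9\kappa\,\big(\norm{Th}^2+\la_j\norm h^2\big)^{1/2}.
$$
By the second inequality and (G2), with $S'h:=9\kappa\,(Th,\,t_jh/\rho)\in Y\times X$,
$$
W(SH_j)\ \le\ 9\kappa\,\big(W(TH_j)+t_j\,W(D)/\rho\big).
$$
By the first inequality and convexity, $TH_j$ is contained in
$(9\kappa t_j/t_*)\,\big(T(D-\bar x)\cap B_{t_*}(0)\big)$. Now \eqref{eq:t1} and
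\eqref{eq:t2} give $\eps W(SH_j)\le9\kappa(9\kappa+1)\,t_jt_*\le2L\,t_jt_*$.
\end{proof}

Inequality \eqref{eq:t2} is the usual condition for least squares over $D$ to have
error $O(t_*)$ in the linear model with operator $T$; compare \cite{Cha14}. The
constant $K$ does not depend on $D$ or on its dimension. For example, if $D\ni\xs$
is an $\ell^1$-ball in $n\ge2$ orthonormal coordinates, $\delta=0$ and
$\eps\sqrt{\log n}\le1$, one may take $t_*^2$ of order $\eps\sqrt{\log n}$.

In the rest of this section $\dim X=\infty$. We fix an orthonormal basis
$(\varphi_i)$ of $X$, and let $P_n$ be the projection onto
$X_n:=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$. The symbols $\lesssim$
and $\asymp$ hide constants that do not depend on $\eps$, $y^\delta$ or running
indices.

\begin{corol}[Hilbert scales]
Put $\norm h_p^2:=\sum_ii^{2p}\ip h{\varphi_i}^2$. Let $\delta=0$,
$\norm{Th}\asymp\norm h_{-a}$ and $\norm{\xs-x_0}_p<\infty$, with $a,p>0$. Take
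$D=B_{\rho/2}(x_0)\cap(x_0+X_n)$ and $t_*=\eps\sqrt n$, where
$n=\lceil c\,\eps^{-2/(2p+2a+1)}\rceil$ and $c$ is large enough. Then
$\EE\norm{u_0-\xs}^2\lesssim\eps^{4p/(2p+2a+1)}$ for $\eps\le1$.
\end{corol}
\begin{proof}
For $\bar x:=x_0+P_n(\xs-x_0)$ we have $\norm{\bar x-\xs}\lesssim n^{-p}$ and
$\norm{F(\bar x)-y}\lesssim n^{-p-a}$. So \eqref{eq:t1} and \eqref{eq:t2} hold.
With probability at least $1-e^{-n}$ we get
$\norm{u_0-\bar x}\lesssim n^a\norm{T(u_0-\bar x)}\lesssim n^at_*\asymp n^{-p}$.
In all cases $\norm{u_0-\xs}\le\rho$.
\end{proof}

\subsection{Regularization properties}

We now drop all relations between $T$ and the basis $(\varphi_i)$. The method has
to find suitable subspaces by itself. For $S\in\mathcal L(X,Y)$, let
$\sigma_{n+1}(S)$ be the infimum of the norms of the restrictions of $S$ to closed
subspaces of codimension $n$. For compact $S$ these are the singular values. We
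write $|S|:=(S^*S)^{1/2}$. The two remaining assumptions concern only the point
$\xs$.

\begin{itemize}
\item[(A5)] $\sigma_i(T)\asymp i^{-a}$ for some $a>0$.
\item[(A6)] $\xs-x_0=|T|^\nu\omega$ with $\norm\omega\le E$, for some $E>0$ and
$0<\nu\le1$.
\end{itemize}

Let $Q_n(x)$ be the spectral projection of $|A(x)|$ for the interval
$(\sigma_{n+1}(A(x)),\infty)$. Its rank is at most $n$, because a subspace of
dimension $n+1$ meets every subspace of codimension $n$ nontrivially. Moreover
\begin{equation} \label{eq:Q}
\norm{A(x)(I-Q_n(x))}\le\sigma_{n+1}(A(x)),\qquad
\sigma_{n+1}(A(x))\,\norm{Q_n(x)h}\le\norm{A(x)h}.
\end{equation}
None of this requires $A(x)$ to be compact.

\begin{lemma} \label{lemma:spec}
Let (A6) hold, $x\in B_{\rho/2}(x_0)$ and $\norm{F(x)-y}\le d$. Then
\begin{equation} \label{eq:sv}
\sigma_{n+1}(T)/\kappa-4d/\rho\ \le\ \sigma_{n+1}(A(x))\ \le\
\kappa\,(\sigma_{n+1}(T)+4d/\rho).
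\end{equation}
With $\bar\sigma:=\kappa^2(\sigma_{n+1}(T)+8d/\rho)$, the vector
$g:=(I-Q_n(x))(\xs-x_0)$ satisfies
$$
\norm g\le E\,\bar\sigma^{\nu}\qquad\text{and}\qquad\norm{Tg}\le E\,\bar\sigma^{1+\nu}.
$$
\end{lemma}
\begin{proof}
Restricting the inequalities of Lemma~\ref{lemma:comp} to subspaces gives
\eqref{eq:sv}. The same lemma, with \eqref{eq:Q} and \eqref{eq:sv}, gives
$\norm{Tg}\le\bar\sigma\norm g$. By (A6) and the interpolation inequality,
$\norm g^2=\ip\omega{|T|^\nu g}\le E\norm{Tg}^\nu\norm g^{1-\nu}
\le E\bar\sigma^\nu\norm g$.
\end{proof}

The adaptive method is stated in Algorithm~\ref{alg:adapt}, for $\eps\le1$.
Besides $F$, $A$, $x_0$ and the data, it needs only $\eps$ and the constants
$\eta$, $C$, $\rho$. It uses $O(\log^2(1/\eps))$ linearizations. All runs in
Step~[1] start from the same observation $Z$.

\begin{algorithm}[h!]
\begin{center}
\fbox{\parbox{14cm}{
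$[0]$ $\mathcal N:=\{1,2,4,8,\dots\}\cap[1,\eps^{-2}]$;
\medskip

$[1]$ \textbf{for} $n\in\mathcal N$ \textbf{do}
\smallskip

\qquad $[1.1]$ compute $u^{(n)}$ by Algorithm~\ref{alg:staged}, with
$t_*:=\eps\sqrt n$ and
$$D_j:=B_{\rho/2}(x_0)\cap\big(x_0+X_n+\Rg Q_n(u_j)\big);$$

\qquad $[1.2]$ $x^{(n)}:=x_0+Q_n(u^{(n)})\,(u^{(n)}-x_0)$;
\smallskip

\qquad $[1.3]$ $\Phi_n:=6\kappa(K+1)\,\eps\sqrt n\,/\,\sigma_{n+1}(A(u^{(n)}))
\ \in(0,\infty]$;
\smallskip

\quad\ \ \textbf{end for};
\medskip

$[2]$ find the smallest $n\in\mathcal N$ for which the set
$$B_{\rho/2}(x_0)\ \cap\bigcap_{l\in\mathcal N,\ l\ge n}B_{\Phi_l}(x^{(l)})$$
\quad\ \ is not empty; \ return the point $\hat x$ of this set closest to $x_0$.
}}
\end{center}\vskip-0.4cm
\caption{Adaptive staged Levenberg-Marquardt method.} \label{alg:adapt}
\end{algorithm}

Recall $R_\eps$ from \eqref{eq:rate}. We put
$n_\eps:=\eps^{-2/(2a\nu+2a+1)}$ and $\delta_\eps:=\eps\sqrt{n_\eps}$, so that
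$$
R_\eps=n_\eps^{-a\nu}\qquad\text{and}\qquad\delta_\eps=n_\eps^{-a(1+\nu)} .
$$

\begin{theorem}[Adaptive minimax rate] \label{th:main}
Let (A1)--(A3), (A5) and (A6) hold. There are $c,\eps_0>0$ such that, for
$\eps\le\eps_0$ and all $y^\delta$ with $\norm{y^\delta-y}\le\delta_\eps$, the
output of Algorithm~\ref{alg:adapt} satisfies
$$
\EE\,\norm{\hat x-\xs}^2\ \le\ c\,R_\eps^2 .
$$
\end{theorem}
\begin{proof}
Take $\delta=\delta_\eps$ and write $\sigma_i:=\sigma_i(T)$. Fix
$c_2\ge9\kappa^4E$ such that
$$
\kappa E\,\big(\kappa^2(\sigma+16t/\rho)\big)^{1+\nu}\ \le\
c_2\,(\sigma^{1+\nu}+t^{1+\nu})\quad\text{for all }\sigma,t\ge0 .
$$
Define $\bar t$ by $c_2\bar t^{\,\nu}=\vartheta/2$. Choose $n_0$ with
$\kappa C\norm{(I-P_{n_0})(\xs-x_0)}\le\vartheta\bar t/2$. These numbers do not
depend on $\eps$. Let $n^*$ be the smallest power of two with
\begin{equation} \label{eq:nstar}
\delta_\eps+c_2\,\sigma_{n+1}^{1+\nu}\ \le\ \eps\sqrt n .
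\end{equation}
By (A5), $n^*\asymp n_\eps$. So $n^*\in\mathcal N$ and $n^*\ge n_0$ for small
$\eps$. In Steps~1 and~2 we fix $n\in\mathcal N$ with $n\ge n^*$. Then
\eqref{eq:nstar} holds, and $t_*=\eps\sqrt n$.
\smallskip

\noindent\textbf{Step 1: the residual.} We verify the hypotheses of
Proposition~\ref{prop:prob}. Since $\dim D_j\le2n$, we have
$\eps W(SH_j)\le\eps\,t_j\sqrt{2n}$, which gives ii). For i), let
$\norm{F(u_j)-y^\delta}\le t_j$, and note that $t_*\le\vartheta t_j/2$.

If $t_j>\bar t$, take $\bar x_j:=x_0+P_n(\xs-x_0)\in D_j$. Then
$\norm{F(\bar x_j)-y^\delta}\le\delta_\eps+\vartheta\bar t/2\le\vartheta t_j$.

If $t_j\le\bar t$, take $\bar x_j:=x_0+Q_n(u_j)(\xs-x_0)\in D_j$. By
\eqref{eq:two}, Lemma~\ref{lemma:spec} with $d=2t_j$, and \eqref{eq:nstar},
$$
\norm{F(\bar x_j)-y^\delta}\ \le\
\delta_\eps+c_2\sigma_{n+1}^{1+\nu}+c_2t_j^{1+\nu}\ \le\ t_*+\vartheta t_j/2
\ \le\ \vartheta t_j .
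$$
Hence, with probability at least $1-e^{-n}$,
\begin{equation} \label{eq:event}
\norm{F(u^{(n)})-y}\ \le\ d:=(K+1)\,\eps\sqrt n .
\end{equation}

\noindent\textbf{Step 2: \eqref{eq:event} implies $\norm{x^{(n)}-\xs}\le\Phi_n$.}
Put $\hat\sigma:=\sigma_{n+1}(A(u^{(n)}))$ and $Q:=Q_n(u^{(n)})$. Let $g$ and
$\bar\sigma$ be as in Lemma~\ref{lemma:spec} for $x=u^{(n)}$. Then
$x^{(n)}-\xs=Q(u^{(n)}-\xs)-g$. By \eqref{eq:Q} and \eqref{eq:two},
$$
\hat\sigma\,\norm{x^{(n)}-\xs}\ \le\ 2d+\hat\sigma\norm g .
$$
If $\sigma_{n+1}\le4d/\rho$, then \eqref{eq:sv} and $\norm g\le\rho/2$ give
$\hat\sigma\norm g\le4\kappa d$. Otherwise
$\hat\sigma\le\bar\sigma\le3\kappa^2\sigma_{n+1}$, and
$\hat\sigma\norm g\le E\bar\sigma^{1+\nu}\le c_2\sigma_{n+1}^{1+\nu}\le d$. In both
cases $\hat\sigma\norm{x^{(n)}-\xs}\le6\kappa d$, as claimed.
\smallskip

\noindent\textbf{Step 3: the choice of $n$.} With probability at least
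$1-2e^{-n^*}$, inequality \eqref{eq:event} holds for all $n\in\mathcal N$ with
$n\ge n^*$. On this event, the set in Step~[2] of the algorithm contains $\xs$ for
$n=n^*$. The selected index is then at most $n^*$, and both $\hat x$ and $\xs$
belong to $B_{\Phi_{n^*}}(x^{(n^*)})$.

For $n=n^*$ we have $d/\sigma_{n+1}\asymp\delta_\eps n_\eps^a=R_\eps\to0$. So
\eqref{eq:sv} gives $\hat\sigma\ge\sigma_{n+1}/(2\kappa)$ for small $\eps$. It
follows that $\norm{\hat x-\xs}\le2\Phi_{n^*}\lesssim R_\eps$. Outside the event
we use $\norm{\hat x-\xs}\le\rho$ and $e^{-n^*}\lesssim R_\eps^2$.
\end{proof}

The operator of Proposition~\ref{prop:white} satisfies (A5) and (A6) with
$a=\nu=1$. On that problem the inLM method breaks down, whereas
Algorithm~\ref{alg:adapt} has error $O(\eps^{2/5})$.

The rate $R_\eps$ is known to be optimal for linear $F$. The next theorem shows
that it is optimal for every $F$ under consideration, even on the shrinking sets
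$$
U_\eps:=\big\{x\in B_\rho(x_0) :\ x-\xs=|T|^\nu\omega',\ \norm{\omega'}\le E,\
\norm{F(x)-y}\le\delta_\eps\big\}.
$$

\begin{theorem}[Local optimality] \label{th:lower}
Let the assumptions of Theorem~\ref{th:main} hold, and let $\EE_x$ refer to the
data $Z=F(x)+\eps\xi$. For small $\eps$,
$$
R_\eps^2\ \lesssim\ \inf_{\tilde x}\ \sup_{x\in U_\eps}\EE_x\norm{\tilde x-x}^2
\ \le\ \sup_{x\in U_\eps}\EE_x\norm{\hat x-x}^2\ \lesssim\ R_\eps^2 ,
$$
where the infimum is taken over all estimators, randomized or not.
\end{theorem}
\begin{proof}
For $x\in U_\eps$, interpolation and \eqref{eq:two} give
$\norm{x-\xs}\le E^{1/(1+\nu)}(2\delta_\eps)^{\nu/(1+\nu)}\lesssim R_\eps$. The
upper bound follows from Theorem~\ref{th:main} with $y^\delta=F(x)$.

For the lower bound, let $n:=\lceil n_\eps\rceil$ and let $(\psi_i)$ be right
singular vectors of $T$. By the Varshamov-Gilbert lemma \cite[Lemma~2.9]{Tsy09},
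there are subsets $I_0=\emptyset,I_1,\dots,I_N$ of $\{n+1,\dots,2n\}$, with
$N\ge2^{n/8}$, whose symmetric differences have at least $n/8$ elements. Put
$$
h_l:=\beta\,n^{-a\nu-1/2}\sum_{i\in I_l}\psi_i .
$$
With constants independent of $\beta$, we have
$\norm{\,|T|^{-\nu}h_l}\lesssim\beta$ and
$\norm{F(\xs+h_l)-y}\le\kappa\norm{Th_l}\lesssim\beta\,\delta_\eps$. So
$\xs+h_l\in U_\eps$ for a small fixed $\beta>0$. These points are at mutual
distance at least $\beta n^{-a\nu}/\sqrt8$. The Kullback-Leibler divergence between
the laws of the data for $\xs+h_l$ and for $\xs$ is
$\norm{F(\xs+h_l)-y}^2/(2\eps^2)\lesssim\beta^2n$. It is at most
$\frac1{10}\log N$ if $\beta$ is small. Under this condition, Fano's inequality
\cite[Theorem~2.5]{Tsy09} states that every estimator misses one of the points by
half of their minimal distance, with probability bounded away from zero.
\end{proof}

\begin{remark}[The range of $\nu$ is sharp] \label{rem:sat}
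Under (A1)--(A3) with $\eta>0$, source conditions of order $\nu>1$ give no better
uniform rate, for any method. Indeed, let $X=Y$, $x_0=0$, $\rho=4$, and let $F=G$
be linear with $G\varphi_i=i^{-a}\varphi_i$. Let $f=\varphi_1+z$, where
$z\perp\varphi_1$ and $\norm z\le\eta$. Since
$\norm{f-G^2f}\le\eta\norm{G^2f}$, there is a multiple $S_f$ of a reflection with
$\norm{S_f}\le\eta$ and $(I+S_f)G^2f=f$. Put $A(Gf):=(I+S_f)^{1/2}G$, and $A:=G$
elsewhere. Then (A2) holds, and each $\xs=Gf$ satisfies $T^*T\xs=\xs$. So $\xs$
fulfills the source condition of every order with $E=2$. But these points fill a
translate of a source set of order one for $G$ on $\varphi_1^\perp$. On that set
the minimax error is \eqref{eq:rate} with $\nu=1$.
\end{remark}

\section{Two model problems} \label{sec:appl}

We describe what the theorems give for the two problems that are treated
numerically in \cite{LLRW24}.

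\subsection{Parameter identification in an elliptic PDE}

Let $\Omega=(0,1)^2$, $X=Y=L^2(\Omega)$ and $0\ne g\in L^2(\Omega)$. Let $F(c)=u$
solve $-\Delta u+cu=g$ with $u=0$ on $\partial\Omega$. On a small $L^2$-ball around
a coefficient $c_0\ge0$, assumptions (A1) and (A2) hold with $A=F'$; see
\cite[Example~4.2]{HNS95}. Let $c^\star$ be as in (A3) and $u^\star:=F(c^\star)$.
Then $Th=-(-\Delta+c^\star)^{-1}(h\,u^\star)$. Since $u^\star$ vanishes on the
boundary, the usual stability estimates, which divide by $u^\star$, degenerate.

Nevertheless (A5) holds with $a=1$. The bound $\sigma_n(T)\lesssim1/n$ follows
from Weyl's law and the boundedness of $u^\star$. For the converse, take a square
on which $|u^\star|$ is bounded away from zero. Place in it $n$ disjoint copies of
a smooth bump, scaled to a width of order $n^{-1/2}$. Each $\phi$ in their span
equals $Th$ with $h=-(-\Delta+c^\star)\phi/u^\star$, and
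$\norm h\lesssim\norm\phi_{H^2}\lesssim n\norm\phi$. Hence
$\sigma_n(T)\gtrsim1/n$.

Under (A6), Algorithm~\ref{alg:adapt} therefore recovers $c^\star$ with
$L^2$-error of order $\eps^{2\nu/(2\nu+3)}$, and this is optimal in the sense of
Theorem~\ref{th:lower}. The case $\nu=1$ means
$c^\star-c_0\in u^\star\cdot(H^2\cap H^1_0)$.

\subsection{An inverse problem in neural network training}

Let $F(x)=\phi(Gx)$, where $G\in\R^{N\times d}$ and the activation $\phi$ acts
componentwise. Assume that $\phi$ is continuous and piecewise linear with slopes
in $[b,1]$, $b>0$. The one-sided derivative used in \cite{LLRW24} satisfies (A2)
with $\eta=(1-b)/b$ when $b>1/2$. The constant operator $A=\frac{2b}{1+b}G$
satisfies it with $\eta=(1-b)/(1+b)$ for every $b>0$. Both claims follow
componentwise from the bounds on the difference quotients of $\phi$.

Since $F$ is compact, Theorem~\ref{th:conv} applies. Under (A4) it gives
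convergence and the regularization property of the inLM method for the problem
that motivated the conjecture. For independent Gaussian errors in the labels,
Theorem~\ref{th:convex} with $D=B_{\rho/2}(x_0)$ gives
$\norm{F(u_0)-y}\le(K+1)(\delta+\eps\sqrt d)$ with probability at least
$1-e^{-d}$. The norm of the random noise itself is about $\eps\sqrt N$.

\section{Final remarks and conclusions} \label{sec:concl}

The tangential cone condition with any $\eta<1$ is enough to solve a nonlinear
problem with white noise at the rate of its linearization (Theorems~\ref{th:convex}
and~\ref{th:main}), and that rate cannot be improved (Theorem~\ref{th:lower}).
Continuity of the linearizations is not needed, provided that each gradient is
formed from data independent of the point at which it is evaluated. The inLM
method reuses its data. With generalized derivatives it regularizes compact
problems under deterministic noise (Theorem~\ref{th:conv}), and it can fail if
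either restriction is dropped (Propositions~\ref{prop:counter}
and~\ref{prop:white}).

The results have limitations. The constants $m$ and $K$ produced by the proofs are
far too large for computation, and we have made no numerical experiments. The
threshold $\eps_0$ in Theorem~\ref{th:main} depends on $\xs$, through the index
$n_0$. The noise level must be known, and Algorithm~\ref{alg:adapt} requires a
partial singular value decomposition in each stage. We do not know which mild
regularity of $A(\cdot)$ would make the splitting of the data unnecessary.

\end{document}
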